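\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\wh}{\widehat}

\title{Optimal uniform rates and simultaneous inference in copula-based quantile regression for semicontinuous outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-part copula estimator of the conditional quantiles of a semicontinuous outcome is known to be consistent at each fixed quantile level and covariate value. A theory that is uniform over all levels, all covariate values and all continuous margins is developed here. For every monotone weighting of the covariate tails, an explicit rate is obtained for an estimator with no tuning parameter. Under tail dependence, no estimator has a better rate, and a series test decides exactly when the root-$n$ rate is attainable. A functional central limit theorem yields asymptotically exact confidence bands for the whole quantile surface. Near the level at which the quantiles leave zero, the limit law and the optimal rate are derived without assuming a positive density at zero, and the customary linear interpolation is shown to be rate suboptimal when that density vanishes like a power.
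\end{abstract}

\section{Introduction}

Quantile regression \citep{KB} describes how covariates act on every part of the distribution of a response. One way to obtain nonlinear quantile curves that do not cross is to combine a copula model with nonparametric margins; see \citet{Noh} and \citet{KC}. For a continuous response, \citet{RNB} derived the limit of the resulting quantile process and bootstrap bands, and \citet{NV} treated general estimating equations. These limit theorems concern a fixed covariate value.

For a semicontinuous response, such as a healthcare cost, the conditional quantile is zero up to a covariate-dependent level, the \emph{change point}, and positive afterwards. \citet{Ling} combined logistic and linear quantile regression, interpolated linearly over a window of width $n^{-\delta}$ above the estimated change point, and obtained pointwise limit laws. \citet{WW} extended this approach to single-index models, with a censored normal limit at the change point. \citet{LBH} modeled both parts by copulas, using the binary regression of \citet{MBB}. Their main result, Theorem~2.2, is that the interpolated estimator converges in probability at each fixed level $\tau$ and covariate value $x$, provided the positive part has a positive continuous conditional density on $[0,\infty)$.

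That theorem gives no rate, no limit law and no uniformity. Two difficulties stand in the way. Levels near the change point correspond to extreme quantiles of the positive part, where the density may vanish. In addition, the derivatives of the usual conditional copulas are unbounded in the tails of the covariates.

We address both by measuring errors on the scale of quantile levels. The main result, Theorem~\ref{thm:main}, gives a rate that is uniform in $\tau$, $x$ and the margins for every monotone weight on the covariate tails. It also gives a matching lower bound for all estimators under tail dependence, and a functional central limit theorem. Theorems~\ref{thm:quant} and~\ref{thm:interp} return to the scale of the outcome and treat the change point. Theorem~\ref{thm:band} gives simultaneous confidence bands.

Several ingredients are classical. The rates and the series test that appear below are those of the weighted uniform empirical process, for which see the Chibisov--O'Reilly theorem \citep{OR} and \citet{Jae}, \citet{Mas} and \citet{CCHM}. \citet{BBV} proved weighted convergence of the empirical copula process. What we show is that these rates govern the conditional quantile surface, and that they cannot be improved by any use of the parametric copula structure. The lower bound uses a hypercube of hypotheses in the manner of Assouad \citep[Chapter~2]{Tsy}.

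Section~\ref{sec:method} contains the estimator and the results. Section~\ref{sec:ex} checks the assumptions for Gaussian, Clayton and Frank copulas, and Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\section{The proposed method}\label{sec:method}

\subsection{Semicontinuous distributions and the copula model}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\RR^d\times[0,\infty)$ with law $P$. Put $Z=\II(Y>0)$ and $p_0=P(Z=0)\in(0,1)$. Let $F_j$ be the distribution function of the $j$th covariate. Let $F_j^+$ and $G$ be those of the $j$th covariate and of $Y$ given $Z=1$. All are assumed continuous. For $x\in\RR^d$ write
\[
u=(F_j(x_j))_{j\le d},\qquad u^+=(F_j^+(x_j))_{j\le d},\qquad \cX=\{x:u^+\in(0,1)^d\}.
\]
Denote by $U,U^+$ the values of $u,u^+$ at $X$, and let $V=G(Y)$. The model of \citet{LBH} states that $\pi_0(x)=P(Y=0\mid X=x)$ and $F(y\mid x)=P(Y\le y\mid X=x)$ are given, for $x\in\cX$ and $y\ge0$, by
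\begin{equation}\label{eq:model}
\pi_0(x)=C(p_0\mid u;\theta_1),\qquad
F(y\mid x)=\pi_0(x)+\{1-\pi_0(x)\}\,D(G(y)\mid u^+;\theta_2).
\end{equation}
Here $C(\cdot\mid u;\theta_1)$ and $D(\cdot\mid u^+;\theta_2)$ are the conditional distribution functions induced by two parametric copulas. We write $F(y\mid x)=\Psi(G(y),u,u^+;\vartheta)$ with $\vartheta=(p_0,\theta_1,\theta_2)$.

The quantile $Q(\tau\mid x)=\inf\{y\ge0:F(y\mid x)\ge\tau\}$ is defined for every real $\tau$, with $\inf\emptyset=\infty$. It vanishes for $\tau\le\pi_0(x)$, and for $y\ge0$ one has $Q(\tau\mid x)\le y$ if and only if $\tau\le F(y\mid x)$.

Let $\cP$ be the class of laws obtained from $P$ by keeping the law of $(U,Z,V)$ and replacing $F_1,\dots,F_d,G$ by arbitrary continuous distribution functions with $G(0)=0$. All of them satisfy \eqref{eq:model} with the same $\vartheta$. Under $P'\in\cP$, symbols such as $Q$ and $\cX$ refer to $P'$. Probabilities are outer probabilities where necessary.

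\subsection{The proposed estimator}

Let $N=\sum_iZ_i$ and $\wh p_0=1-N/n$. Let $\wh G$ be the empirical distribution function of the positive responses, chosen arbitrarily if $N=0$, and set
\[
\wh u_j=\frac{1+\sum_i\II(X_{ij}\le x_j)}{n+2},\qquad
\wh u_j^+=\frac{1+\sum_iZ_i\II(X_{ij}\le x_j)}{N+2}.
\]
Given $\wh\vartheta=(\wh p_0,\wh\theta_1,\wh\theta_2)$, define
\[
\wh F(y\mid x)=\Psi(\wh G(y),\wh u,\wh u^+;\wh\vartheta),\qquad
\wh Q(\tau\mid x)=\inf\{y\ge0:\wh F(y\mid x)\ge\tau\},\qquad \wh\pi_0(x)=\wh F(0\mid x).
\]
This is the estimator of \citet{LBH} without kernel smoothing and without interpolation. For $0<\delta<1/2$, the interpolated version $\widetilde Q$ replaces $\wh Q(\cdot\mid x)$ on $[\wh\pi_0(x),\wh\pi_0(x)+n^{-\delta}]$ by its chord.

The \emph{level error} of an arbitrary estimator $Q^*$ is
\[
\Delta(x;Q^*)=\inf\{r\ge0:\ Q(\tau-r\mid x)\le Q^*(\tau\mid x)\le Q(\tau+r\mid x)\text{ for all }\tau\in(0,1)\}.
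\]
It does not depend on the scale on which $Y$ is recorded. For $\wh Q$ and $r\ge0$,
\begin{equation}\label{eq:switch}
Q(\tau-r\mid x)\le\wh Q(\tau\mid x)\le Q(\tau+r\mid x)\ \ \forall\tau\in(0,1)
\iff \sup_{y\ge0}|\wh F(y\mid x)-F(y\mid x)|\le r.
\end{equation}
The implication from right to left follows from the definition of the quantiles. Conversely, if $\wh F(y\mid x)>F(y\mid x)+r$, a level $\tau$ strictly between these numbers gives $\wh Q(\tau\mid x)\le y<Q(\tau-r\mid x)$. The other sign is symmetric.

\subsection{Optimal uniform rates and weak convergence}

Put $m(t)=\min(t,1-t)$ for $t\in[0,1]$, and $m(u)=\min_jm(u_j)$ for vectors.

\begin{assumption}\label{ass:1}
There are constants $K<\infty$ and $\kappa\ge1$ for which the following hold. In (i) and (ii), $H$ is either $C$ or $D$, and $\theta$ ranges over a ball $\Theta$ centered at its true value.
\begin{enumerate}[(i)]
\item $H(v\mid u;\theta)$ and its gradients in $u$ and $\theta$ are continuous on $[0,1]\times(0,1)^d\times\Theta$. The derivative $H'=\partial H/\partial v$ is continuous and positive on $(0,1)^{d+1}\times\Theta$.
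\item On the latter set,
\[
\Big|\frac{\partial H}{\partial u_j}\Big|\le\frac K{m(u_j)},\qquad
\|\nabla_\theta H\|\le\frac K{m(u)^{1/2}},\qquad
H'\le\frac K{m(v)},\qquad D'\le\frac K{m(u)^\kappa}.
\]
\item $\wh\vartheta$ depends only on the $Z_i$ and the coordinatewise ranks of the data, and $\wh\vartheta-\vartheta=n^{-1}\sum_i\eta(U_i,Z_i,V_i)+o_P(n^{-1/2})$ with $\EE\eta=0$ and $\EE\|\eta\|^2<\infty$.
\end{enumerate}
\end{assumption}

Conditions (i) and (iii) correspond to the smoothness and estimation conditions of \citet{LBH}. For expansions as in (iii), see \citet{GGR} and \citet{MBB}. Condition (ii) is additional. It is of the type used by \citet{OGV} and \citet{Seg}, and it holds for all three families in the simulations of \citet{LBH}. Their conditions on the distribution of $Y$ are dropped: the margins need not have densities or connected supports.

The next assumption is used only for the lower bound.

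\begin{assumption}\label{ass:2}
We have $\kappa=1$, and the following hold for some $t_*\in(0,1/2]$ and $K<\infty$.
\begin{enumerate}[(i)]
\item $\liminf_{t\downarrow0}t^{-1}P(V\le t,\ \max_jU_j^+\le t\mid Z=1)>0$.
\item $\EE[\{D'(v\mid U^+)^{1/2}-D'(v'\mid U^+)^{1/2}\}^2\mid Z=1]\le K\log^2(v/v')$ for $v,v'\in(0,t_*]$.
\item $\sup\{\pi_0(x):x\in\cX,\ \max_ju_j^+\le t_*\}<1$.
\end{enumerate}
\end{assumption}

Condition (i) is lower tail dependence, and (ii) is Hellinger regularity. Condition (iii) says that positive responses do not disappear in that tail.

We measure how central $x$ is by $\lambda(x)=m(u^+)^\kappa$. A \emph{weight} is any nondecreasing function $w:(0,1/2]\to(0,\infty)$. The associated loss is
\[
L_w(Q^*)=\sup_{x\in\cX}w(\lambda(x))\,\Delta(x;Q^*).
\]
Let $t_k=2^{-k}$ and $k_n=\lfloor\log_2n\rfloor$. For $n\ge2$, define $\rho_n(w)$ as the unique positive solution of the first equation below, and define $S_w$ by the second:
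\begin{equation}\label{eq:rho}
\sum_{k=1}^{k_n}\exp\Big\{-\frac{n\rho^2t_k}{w(t_k)^2}\Big\}=e^{-1},
\qquad
S_w(c)=\sum_{k=1}^\infty\exp\Big\{-\frac{c\,t_k}{w(t_k)^2}\Big\}.
\end{equation}
Finally, let $\HH_n(y,x)=\sqrt n\{\wh F(y\mid x)-F(y\mid x)\}$. With $v=G(y)$, put
\[
\psi_{y,x}=\Psi_\vartheta^\top\eta+\sum_j\Psi_{u_j}\{\II(U_j\le u_j)-u_j\}
+\frac Z{1-p_0}\Big[\sum_j\Psi_{u_j^+}\{\II(U_j^+\le u_j^+)-u_j^+\}+\Psi_v\{\II(V\le v)-v\}\Big].
\]
Subscripts on $\Psi$ denote derivatives at $(v,u,u^+;\vartheta)$, and $\Psi_v$ is set to zero for $v\in\{0,1\}$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}[(a)]
\item For every $\alpha>0$ there are $L$ and $n_0$ such that, for all $n\ge n_0$ and all weights $w$,
\[
\sup_{P'\in\cP}P'\{L_w(\wh Q)>L\rho_n(w)\}\le\alpha.
\]
\item If Assumption~\ref{ass:2} also holds, then for every weight $w$ there is $c>0$ such that
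\[
\liminf_{n\to\infty}\ \inf_{Q^*}\ \sup_{P'\in\cP}P'\{L_w(Q^*)\ge c\rho_n(w)\}\ge c.
\]
The infimum is over all estimators. The bound remains true if $\vartheta$ and the law of $(X,Z)$ are known.
\item If $S_w(c)<\infty$ for every $c>0$, then $w(\lambda)\HH_n$ converges weakly in $\ell^\infty([0,\infty)\times\cX)$ to a tight process $w(\lambda)\HH$, where $\HH$ is centered Gaussian with covariance $\EE(\psi_{y,x}\psi_{y',x'})$.
\end{enumerate}
\end{theorem}

By \eqref{eq:rho} and dominated convergence, $n\rho_n(w)^2$ is bounded if and only if $S_w(c)<\infty$ for some $c$. Under both assumptions, this condition is therefore necessary and sufficient for the existence of a uniformly root-$n$ consistent estimator. For $w(t)=t^\gamma$, the exponents in \eqref{eq:rho} form a geometric sequence, and the minimax rate is
\[
\rho_n(w)\asymp
\begin{cases}
n^{-\gamma},&0\le\gamma<1/2,\\
(n^{-1}\log\log n)^{1/2},&\gamma=1/2,\\
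n^{-1/2},&\gamma>1/2.
\end{cases}
\]
Part (c) applies when $\gamma>1/2$. The case $\gamma=0$ shows that unweighted uniform consistency on all of $\cX$ is impossible. It does hold on almost all of $\cX$. Indeed, $w(t)=\min(1,t/s_n)$ has $\rho_n(w)\le2(ns_n)^{-1/2}$, so part (a) gives
\[
\sup_{x:\,\lambda(x)\ge s_n}\Delta(x;\wh Q)=O_P\{(ns_n)^{-1/2}\}.
\]

\subsection{The quantile process and the change point}

Put $W_n(\tau,x)=\HH_n(Q(\tau\mid x),x)$. For $\tau\le\pi_0(x)$, this equals $\sqrt n\{\wh\pi_0(x)-\pi_0(x)\}$. For fixed $x$, write $q(s)=Q(\pi_0(x)+s\mid x)$.

\begin{theorem}\label{thm:quant}
Let Assumption~\ref{ass:1} hold, and let $\cK\subset\cX$ be compact.
\begin{enumerate}[(a)]
\item There are random variables $\epsilon_n=o_P(n^{-1/2})$ such that, for all $\tau\in(0,1)$ and $x\in\cK$,
\[
Q\{\tau-n^{-1/2}W_n(\tau,x)-\epsilon_n\mid x\}\le\wh Q(\tau\mid x)\le Q\{\tau-n^{-1/2}W_n(\tau,x)+\epsilon_n\mid x\}.
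\]
\item Suppose that $f(y\mid x)=\partial F(y\mid x)/\partial y$ is positive and continuous on $[0,\infty)\times\cK$, and let $\tau_1<1$. With $t=\sqrt n\{\tau-\pi_0(x)\}$, uniformly in $\tau\in(0,\tau_1]$ and $x\in\cK$,
\[
\sqrt n\{\wh Q(\tau\mid x)-Q(\tau\mid x)\}=\frac{\{t-W_n(\tau,x)\}_+-t_+}{f(Q(\tau\mid x)\mid x)}+o_P(1).
\]
\item Fix $x\in\cX$. If $q$ is regularly varying at $0+$ with index $\beta>0$, then, as a process in $t$ on compact intervals,
\[
\wh Q\{\pi_0(x)+t/\sqrt n\mid x\}\big/q(n^{-1/2})\ \rightsquigarrow\ \{t-\HH(0,x)\}_+^\beta.
\]
\end{enumerate}
\end{theorem}

For a single $x$, the hypothesis of (b) is the density condition of \citet{LBH}. The expansion contains the three pointwise regimes familiar from \citet{Ling} and \citet{WW}, namely degenerate, censored normal and regular, together with the transition between them.

The next result determines the optimal rate on the scale of the outcome, and the cost of interpolating.

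\begin{theorem}\label{thm:interp}
Let Assumption~\ref{ass:1} hold. Fix $x\in\cX$ and $\tau_1\in(\pi_0(x),1)$, and let $\|\cdot\|_x$ be the supremum norm over $\tau\in(0,\tau_1]$ at $x$. Suppose that $q(0+)=0$, that $q$ is continuously differentiable on $(0,1-\pi_0(x))$, and that $q'(s)\sim c_0\beta s^{\beta-1}$ as $s\downarrow0$, where $c_0>0$ and $0<\beta\le1$.
\begin{enumerate}[(a)]
\item $\|\wh Q-Q\|_x=O_P(n^{-\beta/2})$.
\item Suppose that $d=1$, that $\partial C(p_0\mid u)/\partial u\ne0$ at $u=F_1(x)$, and that $s\mapsto D'(\cdot\mid s)^{1/2}$ is locally Lipschitz from $(0,1)$ to $L^2(0,1)$. Then there are $c>0$ and laws $P_n\in\cP$, with the same $G$ as $P$, such that for large $n$
\[
\inf_{Q^*}\max_{P'\in\{P,P_n\}}P'(\|Q^*-Q\|_x\ge cn^{-\beta/2})\ge1/4.
\]
\item Let $Q^\circ$ be any estimator that is affine in $\tau$ on $[\wh\pi_0(x),\wh\pi_0(x)+n^{-\delta}]$, where $0<\delta<1/2$. For some $c>0$, with probability tending to one,
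\[
\|Q^\circ-Q\|_x\ge
\begin{cases}
cn^{-\delta\beta},&\text{if }\beta<1,\\
cn^{-2\delta},&\text{if }\beta=1\text{ and }q''\text{ has a finite nonzero limit at }0+.
\end{cases}
\]
\item If $\beta=1$, $q''$ is bounded near $0+$ and $\delta>1/4$, then $\|\widetilde Q-\wh Q\|_x=o_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof of (c) uses only root-$n$ consistency of $\wh\pi_0(x)$, so it covers the estimator of \citet{LBH} with any bandwidths. When $\beta<1$, that estimator is rate suboptimal for every admissible $\delta$. When $\beta=1$ and $q''(0+)\ne0$, it is rate suboptimal for $\delta<1/4$.

\begin{remark}
For $u,u^+$ in compact sets, $\Psi$ is Lipschitz. Hence Theorem~\ref{thm:quant} also holds for smoothed margins that are uniformly within $o_P(n^{-1/2})$ of the empirical ones. For consistency, continuity of $\Psi$ is enough: any uniformly consistent margins and consistent parameters give a level error that tends to zero uniformly on $\cK$, by \eqref{eq:switch}. Interpolation adds at most $n^{-\delta}$ to the level error. Since $Q(\cdot\mid x)$ is continuous under the conditions of \citet{LBH}, their conclusion is recovered.
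\end{remark}

\subsection{Simultaneous confidence bands}

We invert a band for the distribution function, as in \citet{CFMW}, and calibrate it by half-samples \citep{Wu}. Fix integers $1\le k\le B$. For $b=1,\dots,B$, keep each observation independently with probability $1/2$, and compute $\wh F_b$ from the observations kept. With $\wh\lambda(x)=m(\wh u^+)^\kappa$, set
\[
M_b=\sup_{x\in\RR^d,\,y\ge0}w(\wh\lambda(x))\,|\wh F_b(y\mid x)-\wh F(y\mid x)|,
\qquad \wh r(x)=\frac{M_{(k)}}{w(\wh\lambda(x))},
\]
where $M_{(k)}$ is the $k$th smallest of $M_1,\dots,M_B$.

\begin{theorem}\label{thm:band}
Let Assumption~\ref{ass:1} hold. Suppose that $t/w(t)$ is nondecreasing and that $S_w(c)<\infty$ for every $c>0$, as for $w(t)=t^\gamma$ with $1/2<\gamma\le1$. Then $M_{(k)}=O_P(n^{-1/2})$ and, uniformly over $P'\in\cP$,
\[
P'\Big\{\wh Q(\tau-\wh r(x)\mid x)\le Q(\tau\mid x)\le\wh Q(\tau+\wh r(x)\mid x)\ \text{ for all }\tau\in(0,1),\ x\in\cX\Big\}\to\frac k{B+1}.
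\]
\end{theorem}

The band requires no density estimate and no knowledge of $\beta$.

\section{Examples}\label{sec:ex}

We verify Assumption~\ref{ass:1}(i)--(ii) for three families, each of which may serve as $C$ or $D$. From now on, $K$ denotes a constant that may change from line to line.

\paragraph{Frank copula, $d=1$.} The function $H$ is smooth in $(v,u,\theta)\in[0,1]^2\times\RR$ and $H'>0$. The conditions hold with $\kappa=1$.

\paragraph{Gaussian copula.} Take a nonsingular correlation matrix with covariate block $\Sigma$, and let $s_j=\Phi^{-1}(u_j)$. Then $H=\Phi(z)$, where $\Phi^{-1}(v)=\sigma z+b^\top s$, $\sigma^2+b^\top\Sigma b=1$, and $(b,\sigma)$ is smooth in $\theta$. We have
\[
\frac{\partial H}{\partial u_j}=-\frac{b_j\phi(z)}{\sigma\phi(s_j)},\qquad
H'=\frac{\phi(z)}{\sigma\phi(\Phi^{-1}(v))},\qquad
\|\nabla_\theta H\|\le K\phi(z)(|z|+\|s\|).
\]
The inequalities $\phi(\Phi^{-1}(t))\ge2\phi(0)m(t)$ and $e^{s_j^2/2}\le1/m(u_j)$ give the first three bounds in (ii). The factor $\phi(z)$ gives continuity at $v\in\{0,1\}$. By Cauchy--Schwarz, $\Phi^{-1}(v)^2\le z^2+s^\top\Sigma^{-1}s$. Hence $H'\le\sigma^{-1}m(u)^{-\kappa}$ with $\kappa=d\sup_\Theta\|\Sigma^{-1}\|$, which equals $1$ when $d=1$.

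\paragraph{Clayton copula, $\theta>0$.} Let $S=\sum_ju_j^{-\theta}-d+1$, $R=S+v^{-\theta}-1$ and $\nu=d+1/\theta$. Then $H=(S/R)^\nu$, with $\max_ju_j^{-\theta}\le S\le d\,m(u)^{-\theta}$ and $R\ge v^{-\theta}$. Differentiation gives
\[
H'\le\frac{\nu\theta H}v,\qquad
\Big|\frac{\partial H}{\partial u_j}\Big|\le\frac{\nu\theta H}{u_j},\qquad
\Big|\frac{\partial H}{\partial\theta}\Big|\le KH\Big\{1+\log\frac1{m(u)}+\log\frac1H\Big\}.
\]
Also $H\le(S/R)^{1/\theta}\le d^{1/\theta}v/m(u)$. Thus (i) and (ii) hold with $\kappa=1$ in every dimension.

\paragraph{The lower bounds.} Let $D$ be Clayton. The limit in Assumption~\ref{ass:2}(i) is $(d+1)^{-1/\theta}$. The function $v\,\partial_v\log D'=(\nu+1)\theta v^{-\theta}/R-\theta-1$ is bounded. This gives Assumption~\ref{ass:2}(ii), because $(\sqrt a-\sqrt b)^2\le(a+b)\log^2(a/b)/4$ and $\EE\{D'(v\mid U^+)\mid Z=1\}=1$. Assumption~\ref{ass:2}(iii) holds for $d=1$ if $C$ is Frank, or Gaussian with nonpositive correlation. It holds for every $d$ if $Z$ is independent of $X$.

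The Lipschitz condition in Theorem~\ref{thm:interp}(b) holds for all three bivariate families. The Frank density is smooth and positive, and the Gaussian case is a normal location family. The Clayton density is symmetric, so $u\,\partial_u\log D'$ is bounded.

\paragraph{The Kumaraswamy designs.} In Table~1 of \citet{LBH}, the positive part has margin $G(y)=1-(1-y^2)^5$. As $y\downarrow0$, the conditional density is asymptotically proportional to $y$ for Frank $D$, and to $y^{2\theta_2+1}$ for Clayton $D$. It vanishes at zero, so the density condition of their theorem fails. Theorem~\ref{thm:interp} applies with $\beta=1/2$ and $\beta=1/(2+2\theta_2)$, respectively. The optimal rates are $n^{-1/4}$ for Frank and $n^{-1/6}$ for Clayton with $\theta_2=1/2$. The errors of the interpolated estimator are at least of order $n^{-\delta/2}$ and $n^{-\delta/3}$.

\section{Concluding remarks}\label{sec:conc}

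Pointwise consistency in the two-part copula model has been strengthened to uniform rates, limit laws and asymptotically exact simultaneous bands. Neither smoothing nor interpolation is needed for any of these.

Some questions remain. Theorem~\ref{thm:main}(b) concerns tail-dependent copulas, and better rates are possible for some other families. For example, $\Psi$ is globally Lipschitz when both copulas are Frank, so no weight is needed there. The sharp rates for the Gaussian family, the optimal constants and the effect of a misspecified copula are not treated here.

\section*{Appendix: Proofs}

Almost surely, $\II(X_{ij}\le x_j)=\II(U_{ij}\le u_j)$ for all $i,j,x$. The analogous identities hold for $U_{ij}^+$ and $V_i$ when $Z_i=1$. Also $F_j^+=\Gamma_j\circ F_j$, where $\Gamma_j$ is the distribution function of $U_j$ given $Z=1$. Since $\wh\vartheta$ is rank based, $\wh F$, $F$, $\wh\lambda$ and $\lambda$ are functions of $(u,G(y))$ and of $(U_i,Z_i,V_i)_{i\le n}$ alone. The probabilities in Theorems~\ref{thm:main}(a) and~\ref{thm:band} are therefore constant over $\cP$, and it suffices to prove those results for $P$.

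If $E$ is the empirical distribution function of $n'$ independent uniform variables, then
\begin{equation}\label{eq:max}
P\Big\{\sup_{m(t)\le s}|E(t)-t|>\varepsilon s\Big\}\le4\exp(-n's\varepsilon^2/12),\qquad 0<s\le\tfrac12,\quad 0<\varepsilon\le1.
\end{equation}
To see this, apply Doob's inequality to exponentials of the martingale $\{E(t)-t\}/(1-t)$, $t\le s$. For each sign, this yields the Chernoff bound for a relative deviation $\varepsilon(1-s)\ge\varepsilon/2$ of a binomial$(n',s)$ variable, which is at most $\exp(-n's\varepsilon^2/12)$. The range $t\ge1-s$ is symmetric.

Write $\rho_n=\rho_n(w)$ and $z_k=n\rho_n^2t_k/w(t_k)^2$. Then $\sum_{k\le k_n}e^{-z_k}=e^{-1}$, so $z_k\ge1$, that is,
\begin{equation}\label{eq:z}
w(t_k)\le\rho_n\sqrt{nt_k},\qquad k\le k_n.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}(a)}

Let $p_*=(1-p_0)/2$, and take $A\ge1$ with $p_*A^2\ge12$. Consider the $2d+1$ empirical distribution functions $E$ of the $U_{ij}$ and, among positive responses, of the $U_{ij}^+$ and the $V_i$. Conditionally on the $Z_i$, the last $d+1$ are based on uniform samples of size $N$. Let $\Omega_n$ be the event that $N\ge p_*n$, that $\|\wh\vartheta-\vartheta\|\le An^{-1/2}$, and that each $E$ satisfies
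\[
\sup_{m(t)\le t_k}|E(t)-t|\le\frac{A\rho_n}{w(t_k)}\,t_k
\qquad\text{for all }k\le k_n\text{ with }w(t_k)\ge A\rho_n.
\]
By \eqref{eq:max}, the probability that $N\ge p_*n$ and the last requirement fails is at most
\[
4(2d+1)\sum_{k\le k_n}e^{-p_*A^2z_k/12}\le4(2d+1)e^{-p_*A^2/12}.
\]
We can thus choose $A$ and $n_0$, independently of $w$, such that $P(\Omega_n)\ge1-\alpha$ for $n\ge n_0$. Increasing $n_0$, we may assume that on $\Omega_n$ the estimated copula parameters lie in their balls $\Theta$ and $m(\wh p_0)\ge m(p_0)/2$.

Work on $\Omega_n$. Fix $x$, and put $\lambda=\lambda(x)$, $\varepsilon=A\rho_n/w(\lambda)$ and $K_1=4/p_*^2$. It suffices to show that $\Delta(x;\wh Q)\le K\varepsilon$, with $K$ free of $x$, $n$ and $w$. Since $\Delta(x;\wh Q)\le1$, we may assume $K_1\varepsilon\le1/2$.

By \eqref{eq:z}, $w(t_{k_n})\le\sqrt2\rho_n<w(\lambda)$, so $\lambda>t_{k_n}\ge1/n$. For $s\in[\lambda,1/2]$, the index $k$ with $t_k/2<s\le t_k$ therefore satisfies $k\le k_n$ and $w(t_k)\ge w(\lambda)\ge A\rho_n$. Taking $s=\max\{m(t),\lambda\}$, and then $s=\lambda$ together with \eqref{eq:z}, we get
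\begin{equation}\label{eq:rel}
|E(t)-t|\le2\varepsilon\max\{m(t),\lambda\}\quad(0\le t\le1),
\qquad A(n\lambda)^{-1/2}\le\sqrt2\,\varepsilon.
\end{equation}
The quantities $\wh u_j,\wh u_j^+$ differ from the plain empirical values by at most $1/(p_*n)\le\sqrt2\,\varepsilon\lambda/p_*$. Moreover $m(u_j^+)\ge\lambda$ and $m(u_j)\ge(1-p_0)m(u_j^+)\ge p_*\lambda$. Hence
\begin{equation}\label{eq:relu}
|\wh u_j-u_j|\le K_1\varepsilon\,m(u_j),\qquad|\wh u_j^+-u_j^+|\le K_1\varepsilon\,m(u_j^+).
\end{equation}
Now replace the arguments of $\Psi(v,u,u^+;\vartheta)$, $v=G(y)$, by their estimates in the following order.
\begin{itemize}
\item Replace $\vartheta$. The gradient is at most $K\lambda^{-1/2}$, so the change is at most $KA(n\lambda)^{-1/2}\le K\varepsilon$.
\item Replace $v$. The derivative at a point $s$ is at most $K/\max\{m(s),\lambda\}$. By \eqref{eq:rel}, this denominator stays above half its initial value between $v$ and $\wh G(y)$, and the change is at most $K\varepsilon$.
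\item Replace each $u_j$ and $u_j^+$. The derivative at a point $s$ is at most $K/m(s)$, whatever the other arguments. By \eqref{eq:relu}, each change is at most $K\varepsilon$.
\end{itemize}
These bounds are uniform in $y$, and \eqref{eq:switch} completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

Only $G$ will be perturbed, independently at many dyadic scales.

\emph{Step 1: a sensitive covariate value at each scale.} Choose $a\in(0,1)$ such that the lower limit in Assumption~\ref{ass:2}(i) exceeds $(d+2)a$. Given $Z=1$, the margins of $(V,U^+)$ are uniform. So, for small $t$,
\[
P\{(V,U^+)\in(at,t]^{d+1}\mid Z=1\}\ge at,\qquad P\{U^+\in(at,t]^d\mid Z=1\}<t.
\]
Take $t=t_k/a$. It follows that, for all $k$ from some $k_0$ on, there is $x_k\in\cX$ with $u^+(x_k)\in(t_k,t_k/a]^d$ and
\begin{equation}\label{eq:mass}
D(t_k/a\mid u^+(x_k))-D(t_k\mid u^+(x_k))\ge a.
\end{equation}
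Increase $k_0$ so that $I_k=(t_k/e,\,et_k/a)\subset(0,t_*)$ for $k\ge k_0$. Then $\lambda(x_k)\ge t_k$, and $1-\pi_0(x_k)\ge a_1$ for a constant $a_1>0$.

\emph{Step 2: choice of scales.} Replacing $w$ by $w(\min(\cdot,t_{k_0}))$ does not increase $L_w$. It changes $\rho_n$ by a bounded factor, because $\rho_n$ is monotone and homogeneous in $w$. So assume that $w$ is constant on $[t_{k_0},1/2]$, and let $k_n\ge k_0$.

If $w(t_k)<\rho_n/2$, then $z_k>4nt_k\ge4\cdot2^{k_n-k}$. Such indices contribute less than $0.02$ to $\sum_{k\le k_n}e^{-z_k}$, so the other indices contribute more than $1/3$. For $k<k_0$ we have $w(t_k)=w(t_{k_0})$ and $z_k\ge z_{k_0}$. Fix an integer $J$ with $2^J\ge e^2/a$, and select the best residue class modulo $J$. This gives a set $\cJ\subset\{k_0,\dots,k_n\}$ for which the intervals $I_k$ are disjoint and
\begin{equation}\label{eq:J}
w(t_k)\ge\rho_n/2\quad(k\in\cJ),\qquad\sum_{k\in\cJ}e^{-z_k}\ge\frac1{3k_0J}.
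\end{equation}

\emph{Step 3: the hypotheses.} Let $\ell=\log(1/a)$. Take a $C^1$ function $\varphi:\RR\to[0,1]$ that equals $1$ on $[0,\ell]$ and has support in $(-1,\ell+1)$. For $k\in\cJ$ and a small constant $c_1\in(0,1/2]$, set
\[
\varepsilon_k=c_1\rho_n/w(t_k)\le2c_1,\qquad T_k(y)=y\exp[\varepsilon_k\varphi\{\log(y/t_k)\}].
\]
For small $c_1$ we have $|T_k'-1|\le K\varepsilon_k\le1/2$, so $T_k$ is an increasing bijection of $I_k$. For $\omega\in\{0,1\}^{\cJ}$, let $G_\omega$ equal $T_k$ on $I_k$ when $\omega_k=1$, and the identity elsewhere on $[0,1]$. Let $P_\omega\in\cP$ have margins $F_1,\dots,F_d,G_\omega$. The law of $(X,Z)$, and hence $\lambda$ and $\pi_0$, is the same for all $\omega$.

\emph{Step 4: separation.} The points $t_ke^{i\varepsilon_k}$, $0\le i<\lceil\ell/\varepsilon_k\rceil$, lie in $[t_k,t_k/a]$, where $T_k(y)=ye^{\varepsilon_k}$. By \eqref{eq:mass} and telescoping, one of them, $y_k$, satisfies
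\[
D(T_k(y_k)\mid u^+(x_k))-D(y_k\mid u^+(x_k))\ge a\varepsilon_k/(\ell+1).
\]
Thus $F(y_k\mid x_k)$ depends only on $\omega_k$, and it increases by at least $2c_2\varepsilon_k$ when $\omega_k$ changes from $0$ to $1$, where $c_2=aa_1/(2\ell+2)$. Let $\tau_k$ be the midpoint of its two values. Given an estimator $Q^*$, put $\wh\omega_k=\II\{Q^*(\tau_k\mid x_k)\le y_k\}$.

Suppose that $L_w(Q^*)<c_1c_2\rho_n$ under $P_\omega$. Since $w(\lambda(x_k))\ge w(t_k)$, there is $r<c_2\varepsilon_k$ with $Q(\tau_k-r\mid x_k)\le Q^*(\tau_k\mid x_k)\le Q(\tau_k+r\mid x_k)$. If $\omega_k=1$, the right side is at most $y_k$. If $\omega_k=0$, the left side exceeds $y_k$. Hence $\wh\omega=\omega$, and it remains to bound the probability that $\wh\omega\ne\omega$ from below.

\emph{Step 5: testing.} The event $Y\in I_k$ has probability $(1-p_0)|I_k|$ for every $\omega$. Given this event, $(X,Y)$ has density
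\[
D'(G_\omega(y)\mid u^+)\,G_\omega'(y)/|I_k|
\]
with respect to the product of the law of $X$ given $Z=1$ and Lebesgue measure on $I_k$. This density depends only on $\omega_k$. The squared $L^2$ distance between the square roots of its two versions is at most
\[
\frac2{|I_k|}\int_{I_k}\EE\Big[T_k'(y)\{D'(T_k(y)\mid U^+)^{1/2}-D'(y\mid U^+)^{1/2}\}^2+\{T_k'(y)^{1/2}-1\}^2D'(y\mid U^+)\Bigm|Z=1\Big]dy.
\]
By Assumption~\ref{ass:2}(ii) and the uniformity of $V$ given $Z=1$, this is at most $K_2\varepsilon_k^2$, with $K_2$ free of $k$, $n$ and $c_1$. For small $c_1$, the Hellinger affinity is therefore at least $\exp(-K_2\varepsilon_k^2)$.

Give $\omega$ the uniform prior. Condition on the labels that record which $I_k$, if any, contains each $Y_i$, and let $N_k$ be the count in $I_k$. The labels are independent of $\omega$. Given the labels, the pairs formed by $\omega_k$ and the observations in $I_k$ are independent over $k$, and the remaining observations carry no information on $\omega$. The conditional probability that $\wh\omega=\omega$ is thus at most $\prod_k(1-b_k)$, where $b_k$ is the Bayes error for $\omega_k$. By Le Cam's inequality, this error is at least a quarter of the squared affinity:
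\[
b_k\ge\tfrac14\exp(-2K_2N_k\varepsilon_k^2).
\]
By Markov's inequality, $N_k\le2ent_k/a$ with probability at least $1/2$. Take $c_1$ so small that $4eK_2c_1^2/a\le1$. On that event, $b_k\ge e^{-z_k}/4$. Put $\Lambda=\frac14\sum_{k\in\cJ}e^{-z_k}\II(N_k\le2ent_k/a)$, which is at most $1$. By \eqref{eq:J}, the average over $\omega$ of $P_\omega(\wh\omega\ne\omega)$ is at least
\[
\EE(1-e^{-\Lambda})\ge\tfrac12\EE\Lambda\ge\frac1{48k_0J}.
\]
Together with Step 4, this proves the claim.\qed

\subsection*{Proof of Theorem~\ref{thm:main}(c)}

Let $\VV_n(v)=\sqrt n\{E(v)-v\}$, where $E$ is the empirical distribution function of the $V_i$ with $Z_i=1$. This process is asymptotically uniformly equicontinuous and vanishes at $0$ and $1$.

On $\cX_\varepsilon=\{\lambda>\varepsilon\}$, the vectors $u,u^+$ stay in a compact subset of $(0,1)^d$. On such sets, the gradients of $\Psi$ in $\vartheta,u,u^+$ are uniformly continuous for $v\in[0,1]$. The derivative $\Psi_v$ is bounded, and it is uniformly continuous on $m(v)\ge s$ for each $s>0$. The mean value theorem gives, uniformly in $v\in[0,1]$ and $x\in\cX_\varepsilon$,
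\begin{equation}\label{eq:lin}
\HH_n=\sqrt n\{\Psi_\vartheta^\top(\wh\vartheta-\vartheta)+\Psi_u^\top(\wh u-u)+\Psi_{u^+}^\top(\wh u^+-u^+)\}+\Psi_v\VV_n(v)+o_P(1).
\end{equation}
Here the remainder due to $v$ is, on $m(v)\le s$, at most $K\sup_{m(v)\le s}|\VV_n(v)|$, which is negligible as $n\to\infty$ and then $s\downarrow0$. Since $N/n\to1-p_0$, the right side of \eqref{eq:lin} equals $n^{-1/2}\sum_i\psi_{y,x}(X_i,Y_i)+o_P(1)$ uniformly. The coefficients are bounded, so Donsker's theorem gives asymptotic tightness on $[0,\infty)\times\cX_\varepsilon$. The central limit theorem gives the stated finite-dimensional limits.

For the remaining $x$, put $w_\varepsilon=w(\min(\cdot,\varepsilon))$. Finiteness of $S_w(c)$ forces $w(t)=o(\sqrt t)$. By dominated convergence, $S_{w_\varepsilon}(c)\to0$ as $\varepsilon\downarrow0$ for every $c>0$. Hence $\sup_n\sqrt n\rho_n(w_\varepsilon)\to0$. The constants in part (a) do not depend on the weight, so for each $\zeta>0$,
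\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}P\Big\{\sup_{x\in\cX\setminus\cX_\varepsilon}\sup_{y\ge0}w(\lambda(x))|\HH_n(y,x)|>\zeta\Big\}=0.
\]
Thus $w(\lambda)\HH_n$ is asymptotically tight on the whole index set and converges weakly \citep[Theorems~1.5.6 and~1.5.4]{VW}.\qed

\subsection*{Proof of Theorem~\ref{thm:quant}}

The function $v(\tau,x)=D^{-1}[\{\tau-\pi_0(x)\}_+/\{1-\pi_0(x)\}\mid u^+]$ is uniformly continuous on $[0,1]\times\cK$. It satisfies $G(Q(\tau\mid x))=v(\tau,x)$ and $v(F(y\mid x),x)=G(y)$. Since $\HH_n$ depends on $y$ only through $G(y)$, we may use $v(\tau,x)$ to define $W_n$ for all $\tau\in[0,1]$. Then
\begin{equation}\label{eq:id}
\wh F(y\mid x)=t+n^{-1/2}W_n(t,x),\qquad t=F(y\mid x).
\end{equation}
By \eqref{eq:lin} and the continuity properties listed before it, $R_n=n^{-1/2}\sup_{[0,1]\times\cK}|W_n|$ is $O_P(n^{-1/2})$, and
\begin{equation}\label{eq:equi}
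\sup_{x\in\cK}\ \sup_{|t-\tau|\le h_n}|W_n(t,x)-W_n(\tau,x)|=o_P(1)\qquad\text{whenever }h_n=o_P(1).
\end{equation}

(a) Let $\sqrt n\epsilon_n$ be the supremum in \eqref{eq:equi} with $h_n=R_n$. Put $\tau^*=\tau-n^{-1/2}W_n(\tau,x)$ and $t=F(y\mid x)$. Suppose that $t\ge\tau^*+\epsilon_n$. Then either $t>\tau+R_n$ or $|t-\tau|\le R_n$, and in both cases \eqref{eq:id} gives $\wh F(y\mid x)\ge\tau$. In the same way, $t<\tau^*-\epsilon_n$ implies $\wh F(y\mid x)<\tau$. These two implications give the two inequalities.

(b) Here $G$ is strictly increasing on $[0,\infty)$. So $1/f(Q(s\mid x)\mid x)$ is bounded and uniformly continuous on $[0,\tau_2]\times\cK$ for each $\tau_2<1$. Combine (a) with
\[
Q(\tau'\mid x)-Q(\tau\mid x)=\int_{\max\{\tau,\pi_0(x)\}}^{\max\{\tau',\pi_0(x)\}}\frac{ds}{f(Q(s\mid x)\mid x)}.
\]

(c) By \eqref{eq:equi}, $W_n(\pi_0(x)+t/\sqrt n,x)=\HH_n(0,x)+o_P(1)$ locally uniformly in $t$. The monotone functions $s\mapsto q(s/\sqrt n)/q(n^{-1/2})$ converge pointwise to the continuous function $s_+^\beta$, and hence locally uniformly on $\RR$. The claim follows from (a).\qed

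\subsection*{Proof of Theorem~\ref{thm:interp}}

The hypotheses give $q(s)\sim c_0s^\beta$, and they make $Q(\cdot\mid x)$ H\"older continuous with exponent $\beta$ on $(-\infty,\tau_2]$ for each $\tau_2<1$. Part (a) then follows from Theorem~\ref{thm:quant}(a).

(b) Given $U=s$, the pair $(Z,V)$ has density $g_s$ equal to $C(p_0\mid s)$ at $Z=0$, and to $\{1-C(p_0\mid s)\}D'(v\mid\Gamma_1(s))$ at $Z=1$, $V=v$. The function $\Gamma_1$ is Lipschitz, and $C(p_0\mid\cdot)$ is $C^1$ with values in $(0,1)$. So $s\mapsto\sqrt{g_s}$ is Lipschitz in $L^2$ on a neighborhood of $u=F_1(x)$.

Take a $C^1$ function $\varphi$ with compact support in that neighborhood and $\varphi(u)\,\partial_uC(p_0\mid u)>0$. Put $T_n(s)=s+c_1n^{-1/2}\varphi(s)$, and let $P_n\in\cP$ have margins $T_n\circ F_1$ and $G$. Under both $P$ and $P_n$, the observation is almost surely the same function of $(F_1(X),Z,G(Y))$. This vector has density $g_s$ under $P$ and $T_n'(s)g_{T_n(s)}$ under $P_n$. The squared Hellinger distance is thus at most $Kc_1^2/n$. For small $c_1$, the total variation distance between the laws of the samples is at most $1/2$.

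Under $P_n$, the change point at $x$ is $C(p_0\mid T_n(u))$. For some $c_2>0$ and large $n$, it exceeds $\tau_n=\pi_0(x)+c_2n^{-1/2}$. The $\tau_n$-quantile is therefore $0$ under $P_n$ and $q(c_2n^{-1/2})\sim c_0c_2^\beta n^{-\beta/2}$ under $P$. Any estimate is at least half this difference away from one of the two values. The two error probabilities consequently sum to at least $1/2$.

(c) Let $h=n^{-\delta}$. The second difference of $Q^\circ$ at the levels $\wh\pi_0(x)+jh/3$, $j=1,2,3$, is zero. Hence $4\|Q^\circ-Q\|_x$ is at least the absolute second difference of $Q$ at these levels, which lie in $(\pi_0(x),\tau_1)$ with probability tending to one. Since $\wh\pi_0(x)-\pi_0(x)=o_P(h)$, that difference is
\[
c_0(h/3)^\beta\{1-2^{\beta+1}+3^\beta+o_P(1)\}.
\]
For $\beta<1$, the constant is nonzero by strict concavity. In the second case, the difference is $(h/3)^2\{q''(0+)+o_P(1)\}$.

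(d) Theorem~\ref{thm:quant}(a), \eqref{eq:equi} and the Lipschitz property of $q$ give $\wh Q(\wh\pi_0(x)+s\mid x)=q(s)+o_P(n^{-1/2})$ uniformly in $0\le s\le h$. On that interval, $|q(s)-sq(h)/h|\le Kh^2=o(n^{-1/2})$.\qed

\subsection*{Proof of Theorem~\ref{thm:band}}

By \eqref{eq:switch}, with the roles of $F$ and $\wh F$ exchanged, the band covers if and only if $M_0\le M_{(k)}$, where $M_0=\sup_{x\in\cX,\,y\ge0}w(\wh\lambda)|\wh F-F|$.

We first replace $\wh\lambda$ by $\lambda$. Since $w(t)=o(\sqrt t)$, there is $s_n\to0$ with $ns_n\to\infty$ and $\sqrt n\,w(s_n)\to0$. Summing \eqref{eq:max} over dyadic $s\ge s_n$ gives $\sup_{m(t)\ge s_n}|E(t)-t|/m(t)=o_P(1)$. Hence $\wh\lambda/\lambda\to1$ in probability, uniformly on $\{\lambda\ge s_n\}$. The same holds for $w(\wh\lambda)/w(\lambda)$, because $w(t)$ and $t/w(t)$ are nondecreasing. On the rest of $\RR^d$, monotonicity of the $\wh u_j^+$ gives $\wh\lambda\le2s_n$ with probability tending to one. There $\sqrt n\,w(\wh\lambda)\le2\sqrt n\,w(s_n)\to0$. Up to factors $1+o_P(1)$ and terms $o_P(1)$, the variables $\sqrt nM_0,\dots,\sqrt nM_B$ are therefore the supremum norms on $[0,\infty)\times\cX$ of
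\[
w(\lambda)\HH_n\qquad\text{and}\qquad w(\lambda)\sqrt n(\wh F_b-\wh F),\quad b=1,\dots,B.
\]

Let $\xi_{bi}$ indicate that observation $i$ belongs to half-sample $b$. Given these indicators, each half-sample is an independent and identically distributed sample from $P$, of size $n_b$ with $n_b/n\to1/2$. By Theorem~\ref{thm:main}(c), all $B+1$ processes are asymptotically tight. Applying \eqref{eq:lin} to the half-sample and to the full sample gives, for each $(y,x)$,
\[
\sqrt n(\wh F_b-\wh F)(y\mid x)=n^{-1/2}\sum_i(2\xi_{bi}-1)\psi_{y,x}(X_i,Y_i)+o_P(1).
\]
The multipliers $1,2\xi_{1i}-1,\dots,2\xi_{Bi}-1$ are orthonormal and independent of the data. The $B+1$ processes thus converge jointly to independent copies of $w(\lambda)\HH$. In particular, $M_{(k)}=O_P(n^{-1/2})$.

The process $\HH$ is not identically zero. Otherwise, fixing $x$ and using $\Psi_v>0$, the variables $Z\{\II(V\le v)-v\}$, $0<v<1$, would all lie in one finite-dimensional subspace of $L^2$, which is false. The supremum norm of a nonzero tight centered Gaussian element has a continuous distribution \citep{Tsi}. The rank of $M_0$ among $M_0,\dots,M_B$ is consequently asymptotically uniform, and $P(M_0\le M_{(k)})\to k/(B+1)$.\qed

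\end{document}
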